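# Counterfactual Explanations for Integer Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual explanation (CE) is a change to the data of an optimization problem after which some optimal solution (weak CE) or every optimal solution (strong CE) has a desired property. Engelhardt, Kurtz, Birbil and Ralphs proved that deciding the existence of a CE is $\Sigma_2^p$-complete for integer programs, and they gave algorithms that enumerate objective values or right-hand sides. We determine how much difficulty remains when the number $n$ of variables is fixed, so that the program itself is solvable in polynomial time. We consider bounded integer linear programs with one mutable constraint, whose parameters range over integer intervals. First, we show that existence is NP-complete already for an integer knapsack problem with two items and one mutable weight. Second, we classify existence as polynomial or NP-complete for every $n$ and every combination of mutable objective, constraint coefficients and right-hand side. The answer differs for weak and strong CEs. Third, for a fixed objective that spans $V$ values, we compute an optimal CE in time $V$ times a polynomial. Under the Strong Exponential Time Hypothesis, for every $\varepsilon>0$ there is a fixed dimension in which $V$ cannot be replaced by $V^{1-\varepsilon}$.

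**Keywords:** counterfactual explanations, integer optimization, fixed dimension, complexity

## 1 Introduction

Some integer programs have few variables but large values. A shipper, for example, may decide how many containers and how many pallets to use for an order. If the cheapest plan uses no pallet, the pallet supplier may ask which container capacity would have changed this. The shipper's problem is easy, since integer programs with a fixed number of variables are solvable in polynomial time [Len83]. We show that the supplier's question is NP-complete.

Such questions are answered by counterfactual explanations (CEs). They were studied for mutable objectives in [KSB21] and for linear programs in [KBdH24]; see [BD25] for related complexity results. Engelhardt et al. [EKBR25] treat integer programs with mutable constraints and prove that the existence of weak and of strong CEs is $\Sigma_2^p$-complete. Their main algorithm solves one master problem for each candidate objective value. If only the right-hand side is mutable, they enumerate its values. They ask for structures that lower the complexity. Since then, Goerigk et al. [GKM26] have given a heuristic for several mutable constraints, and Grüne et al. [GHJ+26] have proved $\Sigma_2^p$-completeness for mutable objectives in a large class of combinatorial problems. These hardness results for integer programs use an unbounded number of variables and an NP-hard underlying problem.

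Fixed dimension is a natural place to look for efficient algorithms. Parametric integer programming with a varying right-hand side is polynomial there [Kan90, ES08], and so is optimistic bilevel integer linear programming [KQR10]. Two sources of hardness are also known. Manders and Adleman [MA78] proved that quadratic Diophantine equations in two unknowns are NP-complete, which makes general one-parametric systems hard in fixed dimension; see [MS25]. Nguyen and Pak [NP20] proved hardness for projections of the integer points in a difference of two polytopes. We use both. The first does not apply directly, because a mutable weight occurs only once, linearly, and in a single inequality.

We obtain the following results, all for one mutable constraint.

- Existence of a CE is NP-complete for an integer knapsack problem with two items and one mutable weight. Even when a CE is known, its minimum cost is NP-hard to approximate within $\hat b^{1/16}$, where $\hat b$ is the right-hand side (Theorem 1).
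- For parameters in integer intervals, we classify the existence problem in every fixed dimension (Table 1). Weak and strong CEs have the same complexity in [EKBR25], but they separate here unless P = NP.
- We prove tight limits for both enumeration schemes under the Strong Exponential Time Hypothesis (SETH). The exponent 1 on the number of objective values cannot be lowered uniformly over all fixed dimensions (Theorems 3 and 7). Enumerating right-hand sides is unnecessary for weak CEs, but essentially optimal for strong CEs with three variables (Theorems 4 and 6).
- With three variables, hardness persists when the mutable weight is a real number (Appendix A).

| Mutable parameters | Weak CE | Strong CE |
|---|---|---|
| objective $c$ | P for all $n$ | P for all $n$ |
| right-hand side $b$ | P for all $n$ | P for $n\le2$, NP-complete for $n\ge3$ |
| $c$ and $b$ | P for $n\le2$, NP-complete for $n\ge3$ | as for weak CEs |
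| weights $a$, with or without $c$ and $b$ | P for $n=1$, NP-complete for $n\ge2$ | as for weak CEs |

*Table 1: Complexity of deciding whether a CE exists, for fixed $n$.*

The first row and the weak entry of the second row follow readily from known algorithms. We include them to complete the classification.

## 2 Definitions

We use the framework of [EKBR25] with one mutable constraint. The *present problem* is

$$\min\{c^\top x:\ a^\top x\ge b,\ x\in\mathcal X\}\tag{1}$$

with $(c,a,b)=(\hat c,\hat a,\hat b)$. We call $a^\top x$ the *weight* of $x$. The set $\mathcal X$ consists of the integer points of a polytope in $\mathbb R^n_+$, and the *favored solution space* $\mathcal D$ consists of the integer points of a polyhedron in $\mathbb R^n_+$. Both are given by inequalities with integer coefficients, and $\mathcal X\cap\mathcal D\neq\emptyset$.

The *mutable parameter space* $\mathcal H=\mathcal H_c\times\mathcal H_a\times\mathcal H_b$ is a product of $2n+1$ bounded integer intervals and contains $(\hat c,\hat a,\hat b)$. An immutable parameter has an interval with one element. Numbers are written in binary, and $\ell$ denotes the input length.

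**Definition 1.** A point $(c,a,b)\in\mathcal H$ is a *weak CE* if some optimal solution of (1) lies in $\mathcal D$. It is a *strong CE* if (1) is feasible and all its optimal solutions lie in $\mathcal D$. The *cost* of a CE is its $\ell_1$-distance from $(\hat c,\hat a,\hat b)$, and a CE of minimum cost is *optimal*.

The algorithms of [EKBR25] also require feasibility for strong CEs. As there, WCE-FEAS and SCE-FEAS denote the two existence problems. When the objective is immutable, we put

$$V:=1+\max_{x\in\mathcal X\cap\mathcal D}\hat c^\top x-\min_{x\in\mathcal X\cap\mathcal D}\hat c^\top x .$$

Algorithm 3 of [EKBR25] loops over at most $V$ objective values.

**Example 1.** Consider $\min\{3x_1+2x_2: a_1x_1+x_2\ge92,\ x\in\{0,\dots,92\}^2\}$ with $\hat a_1=10$ and $\mathcal D=\{x:x_2\ge1\}$. The present solution is $(10,0)$. By Lemma 1 below, a weight $a_1\in\{2,\dots,90\}$ is a CE exactly when it divides $91$. The CEs are therefore $7$ and $13$, and finding one amounts to factoring.

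We rely on three published algorithms. Each runs in polynomial time when all dimensions are fixed, for any number of inequalities.

- **(F1)** Solving an integer linear program [Len83].
- **(F2)** Listing the vertices of the integer hull of a rational polytope [Har89, CHKM92].
- **(F3)** Deciding, for rational polytopes $Z\subseteq\mathbb R^p$ and $Y\subseteq\mathbb R^{p+q}$, whether some $z\in Z\cap\mathbb Z^p$ admits no $y\in\mathbb Z^q$ with $(z,y)\in Y$ [ES08].

We also use a standard way of writing a union as one polytope. Let $P_0,\dots,P_r\subseteq\mathbb R^d$ be polytopes, let $e_0=0$, and let $e_1,\dots,e_r$ be the unit vectors of $\mathbb R^r$. The *stack* of the $P_i$ is the convex hull of the sets $P_i\times\{e_i\}$. Its integer points are exactly those of these sets, because the only integer points of $\operatorname{conv}\{e_0,\dots,e_r\}$ are its vertices. For fixed $d$ and $r$, an inequality description of the stack is computable in polynomial time. In particular, (F3) remains valid when $Y$ is a union of a fixed number of polytopes.

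## 3 Complexity

We first note that fixing the dimension removes one level of the polynomial hierarchy.

**Proposition 1.** For fixed $n$, one can test in polynomial time whether a given point of $\mathcal H$ is a weak or a strong CE. Hence WCE-FEAS and SCE-FEAS are in NP.

*Proof.* Solve (1) by (F1), and reject if it is infeasible. In the weak case, search $\mathcal D$ for a feasible point of optimal value. In the strong case, check for each inequality of $\mathcal D$ that no feasible point of optimal value violates it. Each search is an application of (F1). ∎

### 3.1 Lower Bounds for Weak and Strong Counterfactual Explanations

Our first reductions start from QUADRATIC CONGRUENCES (QC). Given positive integers $\alpha,\beta,\gamma$, it asks for an integer $s$ with $1\le s\le\gamma$ and $s^2\equiv\alpha\pmod\beta$. This problem is NP-complete [MA78; GJ79, Problem AN1].

**One weight is mutable.** The next lemma expresses the use of the second item as approximate divisibility.

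**Lemma 1.** Let $0<c_2<c_1<2c_2$, $0<2a_2\le a_1$ and $b\ge1$, all integers. Then $\min\{c^\top x:a^\top x\ge b,\ x\in\mathbb Z_+^2\}$ has a unique optimal solution, and it satisfies $x_1\le b$ and $x_2\le1$. It has $x_2=1$ if and only if $0<b-a_1k\le a_2$ for some integer $k$.

*Proof.* Replacing two copies of item 2 by one copy of item 1 preserves feasibility and lowers the objective value. The only candidates are therefore $(k_0,0)$ and $(k_1,1)$, where $k_0=\lceil b/a_1\rceil$ and $k_1=\lceil(b-a_2)/a_1\rceil\ge0$. If $k_1=k_0$, the first is strictly cheaper. Otherwise $k_1=k_0-1$ and the second is strictly cheaper. The latter happens exactly when $b-a_2\le a_1k<b$ for some integer $k$. ∎

We now make the remainder of a fixed number, modulo a varying weight, imitate a quadratic polynomial. Given an instance of QC, define

$$R=(2\alpha\beta\gamma)^{16},\quad \lambda=3R^3,\quad Q=20R^5,\quad U=\beta Q,$$

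$$g=2\lambda\gamma^2,\qquad N=Q(U^2-\alpha)+\lambda(2U^2-1).$$

These numbers have polynomial length, and $g\le6R^5$.

**Lemma 2.** Let $t=U+s$ for an integer $s$ with $|s|\le R$.

1. If $|s|$ solves QC, then $0<N-tk<g$ for some $k\in\{1,\dots,N\}$.
2. If $-2R^3<N-tk<g+2R^3$ for some integer $k$, then $|s|$ solves QC.

*Proof.* Write $s^2-\alpha=\beta\kappa+\rho$ with $0\le\rho<\beta$. Then $|\kappa|\le R^2$, so $|\kappa s|\le R^3$. Since $\beta Q=U\equiv-s\pmod t$, we obtain

$$N\equiv\rho Q+E\pmod t,\qquad\text{where } E:=\lambda(2s^2-1)-\kappa s .$$

Note that $|E|\le7R^5$.

If $|s|$ solves QC, then $\rho=0$ and $2R^3\le E\le g-2R^3$. As $N>g$, the integer $k=(N-E)/t$ proves the first claim.

For the second claim, write $N-tk=\rho Q+E-it$ with $i\in\mathbb Z$. The hypothesis gives $|N-tk|<8R^5$, and hence $|\rho Q-it|<15R^5$. If $i\ge1$, then $\rho Q-it\le-Q+R\le-19R^5$. If $i\le-1$, then $\rho Q-it\ge t\ge19R^5$. Thus $i=0$, which forces $\rho=0$ and $N-tk=E$. In particular, $s^2\equiv\alpha\pmod\beta$.

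If $s=0$, then $E=-3R^3$. If $|s|>\gamma$, then $E\ge\lambda(2\gamma^2+1)-R^3=g+2R^3$. Both contradict the hypothesis, so $1\le|s|\le\gamma$. ∎

**Theorem 1.** Consider integer knapsack problems with two items, positive data, $\mathcal X=\{0,\dots,2\hat b\}^2$ and $\mathcal D=\{x:x_2\ge1\}$.

1. WCE-FEAS and SCE-FEAS are NP-complete, even if only $a_1$ is mutable.
2. Let $a_1$ range over $\{1,\dots,\hat b\}$, and let each other parameter either be immutable or range over $\{1,\dots,2\hat b\}$. For each such choice, it is NP-hard to approximate the optimal cost of a weak or strong CE within the factor $\hat b^{1/16}$. This holds even if a strong CE is part of the input.

*Proof.* Set $\hat c=(12R,8R)$, $\hat a=(U,g)$ and $\hat b=N$. Suppose that each of the five parameters changes by at most $R$. Then $0<c_2<c_1<2c_2$, $0<2a_2\le14R^5\le a_1$ and $1\le b\le2N$. Thus Lemma 1 applies, and the upper bounds in $\mathcal X$ have no effect.

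If $s$ solves QC, then changing only $a_1$ to $U+s$ gives a strong CE of cost at most $\gamma$, by Lemma 2(1).

Conversely, suppose that a weak CE changes each parameter by at most $R$. Lemma 1 gives an integer $k$ with $0<b-a_1k\le a_2$. Then $-R<N-a_1k\le g+2R$, and QC is solvable by Lemma 2(2).

Letting $a_1$ range over $\{U,\dots,U+\gamma\}$ and using Proposition 1 proves the first claim.

For the second claim, changing only $a_1$ to $N-1$ is always a strong CE, by Lemma 1 with $k=1$. We have shown that the optimal cost is at most $\gamma$ if QC is solvable and exceeds $R$ otherwise. Finally,

$$N\le(Q+2\lambda)U^2\le10400\,\beta^2R^{15},$$

so $\gamma^{16}N\le R^{16}$, that is, $\gamma\,\hat b^{1/16}\le R$. An approximation within the stated factor therefore decides QC. ∎

**The objective and the right-hand side are mutable.** For weak CEs, each of these is tractable alone (Section 4). Together they can test the same product $tk$.

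**Theorem 2.** For $n=3$, WCE-FEAS and SCE-FEAS are NP-complete, even if only $c_1$ and $b$ are mutable and $\mathcal D=\{x\in\mathbb Z^3_+:x_2+x_3\le0\}$.

*Proof.* Take $U,g,N$ as above and put $L=N^2+1$. Let $\mathcal X$ consist of the points

$$p_k=(k,0,0),\qquad q=(0,1,0),\qquad r_k=((L+1)k,\ N-k,\ 1)\qquad(k=0,\dots,N).$$

These are the integer points of the stack of a triangle and a segment. The favored ones are the $p_k$. Let

$$\hat a=(1,\ L,\ -LN),\qquad c=(t,\ N,\ -L(N-g)),$$

with $t\in\{U,\dots,U+\gamma\}$ and $b\in\{1,\dots,N\}$. Both $p_k$ and $r_k$ have weight $k$, and $q$ is always feasible. The objective values are

$$c^\top p_k=tk,\qquad c^\top q=N,\qquad c^\top r_k=tk+L(tk-N+g)+N(N-k).$$

The first and third increase strictly with $k$, so only $p_b$, $q$ and $r_b$ can be optimal. Note that $0\le N(N-b)<L$. If $N-g<tb<N$, then $p_b$ is the unique optimum. If $p_b$ is optimal, then $N-g\le tb\le N$. By Lemma 2, a solution of QC yields a strong CE, and a weak CE yields a solution of QC. ∎

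**Several parameters of the constraint are mutable.** We next bound the dependence on $V$. SETH [IP01] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. Our aim is to let each objective value represent one truth assignment, and to evaluate the formula with a number of variables that depends only on $k$.

We encode assignments by residues, as in [SM73]. Fix $k$ and a further constant $h$. Take a $k$-CNF formula on $\nu$ variables with at least one clause and without empty or repeated clauses. Split the variables into $h$ groups of size at most $\lceil\nu/h\rceil$. By Bertrand's postulate, there are primes

$$2^{\lceil\nu/h\rceil+j-1}<p_j<2^{\lceil\nu/h\rceil+j}\qquad(j=1,\dots,h).$$

Put $p=p_h$ and $\Gamma=p_1\cdots p_h$. Then $\nu,h\le p$. For fixed $h$ we have $p=O(2^{\nu/h})$ and $\Gamma=O(2^\nu)$.

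A number $v\in\{1,\dots,\Gamma\}$ assigns the lowest bits of $v\bmod p_j$ to group $j$. By the Chinese remainder theorem, every assignment arises in this way.

Let $I=\{(j,r):1\le j\le h,\ 0\le r<p_j\}$. For $\iota=(j,r)\in I$, let $\chi_\iota(v)$ be $1$ if $v\equiv r\pmod{p_j}$ and $0$ otherwise. We call a function *$k$-local* if it is given in the form

$$F(v)=\sum_{\iota_1,\dots,\iota_k\in I}T_{\iota_1\dots\iota_k}\,\chi_{\iota_1}(v)\cdots\chi_{\iota_k}(v)$$

with a table $T$ of nonnegative integers. A $0$-local function is a constant. Each clause depends on at most $k$ residues, and factors may be repeated. Hence the number of clauses violated by $v$ is $k$-local, with table sum $p^{O(k)}$.

The following lemma removes one level of locality by three divisions. Its proof uses two known devices: modulus-amplifying polynomials (see [BT94]), and the congruence $P(U)\equiv P(v)\pmod{U-v}$, which is familiar from unit-cost arithmetic (see [BMST92]).

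**Lemma 3.** Let $F$ be $k$-local with $k\ge1$ and table sum at most $Z$, where $Z$ is a positive integer. In time polynomial in $p^k$ and $\log Z$, one can compute a $(k-1)$-local function $G$ and positive integers $U>\Gamma$, $B$ and $\mu$ such that

$$F(v)=\left\lfloor\frac{\big(G(v)\bmod(U-v)\big)\bmod B}{\mu}\right\rfloor\qquad\text{for }v=1,\dots,\Gamma .$$

*Proof.* Grouping terms by their first index gives $F=\sum_{\iota}\chi_\iota F_\iota$, where each $F_\iota$ is $(k-1)$-local and $\sum_\iota F_\iota(v)\le Z$. Put

$$e=\lceil\log_2(2Z(Z+1))\rceil,\qquad B=\Gamma^e,\qquad \mu=\lfloor B/(Z+1)\rfloor .$$

Then $\mu\ge B/(2(Z+1))\ge ZB/2^e$. For $\iota=(j,r)$, let $\mu_\iota$ be the smallest multiple of $B/p_j^e$ that is at least $\mu$. Then $0\le\mu_\iota-\mu<\mu/Z$. Consequently, $Y(v):=\sum_\iota\mu_\iota\chi_\iota(v)F_\iota(v)$ satisfies

$$\mu F(v)\le Y(v)<\mu(F(v)+1)\le B.\tag{2}$$

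For $\iota=(j,r)$, consider the polynomial

$$A_\iota(v)=1-\Big(1-\big(1-(v-r)^{p_j-1}\big)^e\Big)^e ,$$

whose degree is at most $\Delta:=pe^2$. If $v\equiv r\pmod{p_j}$, then the outer bracket is divisible by $p_j$, so $A_\iota(v)\equiv1\pmod{p_j^e}$. Otherwise $1-(v-r)^{p_j-1}$ is divisible by $p_j$ by Fermat's little theorem, so $A_\iota(v)\equiv0\pmod{p_j^e}$. Since $B/p_j^e$ divides $\mu_\iota$, it follows that

$$\mu_\iota A_\iota(v)\equiv\mu_\iota\chi_\iota(v)\pmod B.$$

Let $P_\iota$ be the polynomial $\mu_\iota A_\iota$ with its coefficients reduced into $\{0,\dots,B-1\}$, and put $S(v)=\sum_\iota P_\iota(v)F_\iota(v)$. By (2), we have $S(v)\bmod B=Y(v)$.

Finally, define

$$U=\Gamma+1+ZB(\Delta+1)\Gamma^{\Delta},\qquad G(v)=\sum_\iota P_\iota(U)F_\iota(v).$$

The numbers $P_\iota(U)$ are nonnegative constants, so $G$ is $(k-1)$-local. We have $G(v)\equiv S(v)\pmod{U-v}$ and $0\le S(v)<U-v$. Hence $G(v)\bmod(U-v)=S(v)$, and (2) gives the claimed formula.

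All degrees and bit lengths are polynomial in $p$ and $\log Z$, and the tables have at most $p^{2k}$ entries. This gives the running time. ∎

**Theorem 3.** Assume SETH. For every $\varepsilon\in(0,1)$ there is an $n$ such that neither WCE-FEAS nor SCE-FEAS with $n$ variables and an immutable objective can be decided in time $V^{1-\varepsilon}\ell^{O(1)}$.

*Proof.* We turn the formula into a small parametric system and then embed this system into a CE problem.

*Step 1: the system.* Let $G_k(v)$ be the number of clauses violated by $v$. Applying Lemma 3 repeatedly gives functions $G_{k-1},\dots,G_0$ and numbers $U_i,B_i,\mu_i$, where $G_i$ is obtained from $G_{i-1}$ by the three divisions. The function $G_0$ is a constant. Divisions do not increase values and $G_k\not\equiv0$, so $G_0\ge1$.

Put $f_0=G_0$ and $f_k=0$. For $i=1,\dots,k$, consider the inequalities

$$\begin{aligned}
0&\le f_{i-1}-(U_i-v)q_i&&\le U_i-v-1,\\
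0&\le f_{i-1}-(U_i-v)q_i-B_iq_i'&&\le B_i-1,\\
0&\le f_{i-1}-(U_i-v)q_i-B_iq_i'-\mu_if_i&&\le\mu_i-1.
\end{aligned}\tag{3}$$

They force the integers $q_i,q_i',f_i$ to be the three successive quotients, so that $f_i=G_i(v)$. All these quotients lie in $\{0,\dots,G_0\}$. Hence (3) has a solution in that range if and only if $v$ encodes a satisfying assignment.

Collect the $3k-1$ unknowns, preceded by a constant entry $1$, into a vector $w\in\mathcal W:=\{1\}\times\{0,\dots,G_0\}^{3k-1}$. Then (3) takes the form

$$\sigma_i(v)^\top w\le0\qquad(i=1,\dots,6k),\tag{4}$$

where each $\sigma_i$ is an affine function of $v$ with integer coefficients.

*Step 2: the CE instance.* Let $K\ge1$ be the largest absolute value of an entry of any $\sigma_i(v)$ with $1\le v\le\Gamma$. Put $L=3kKG_0$, so that $|\sigma_i(v)^\top w|\le L$ on $\mathcal W$. Let $\mathcal X\subseteq\mathbb Z_+\times\mathbb Z_+^{3k}\times\mathbb Z_+^{6k}$ consist of the points

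$$x^0(v)=(v,\ K\mathbf 1,\ 0),\qquad x^i(v)=(v,\ K\mathbf 1+\sigma_i(v),\ e_i)$$

for $v=1,\dots,\Gamma$ and $i=1,\dots,6k$. These are the integer points of a stack of $6k+1$ segments, and $n=9k+1$. Let $\mathcal D$ require the last $6k$ coordinates to vanish. Define

$$\hat c=(2,\ 0,\ -\mathbf 1),\qquad \mathcal H_a=\{(L,\ w,\ -\mathbf 1):w\in\mathcal W\},\qquad\mathcal H_b=\{0,\dots,L\Gamma+L\}.$$

The point $x^0(v)$ has objective value $2v$ and weight $\omega(v):=Lv+K\mathbf 1^\top w$, which lies in $\mathcal H_b$. For $i\ge1$, the point $x^i(v)$ has objective value $2v-1$ and weight $\omega(v)+\sigma_i(v)^\top w-1$. In particular, $V\le2\Gamma$.

Suppose that $(v,w)$ satisfies (4), and choose $b=\omega(v)$. Then $x^0(v)$ is feasible, while the points $x^i(v)$ with $i\ge1$ are not. Points with a smaller first coordinate are infeasible by the choice of $L$. Points with a larger first coordinate have objective value at least $2v+1$. Thus $x^0(v)$ is the unique optimum, and we have a strong CE.

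Conversely, suppose that $x^0(v)$ is optimal for some $w$ and $b$. Then $b\le\omega(v)$. Every $x^i(v)$ with $i\ge1$ is cheaper and hence infeasible, so

$$\omega(v)+\sigma_i(v)^\top w-1\le b-1\le\omega(v)-1.$$

This gives (4). Therefore a weak CE exists if and only if a strong CE exists, if and only if the formula is satisfiable.

*Step 3: the running time.* Lemma 3 is applied $k$ times, and the dimension depends only on $k$. Hence both the construction time and $\ell$ are at most $p^{C_k}$, where $C_k$ does not depend on $h$.

Given $\varepsilon$, let $k$ be the clause width that SETH provides for $\varepsilon/2$. Suppose that dimension $9k+1$ admits an algorithm with running time $O(V^{1-\varepsilon}\ell^{C})$, where $C\ge1$. Then $k$-SAT is solvable in time

$$O\big(2^{(1-\varepsilon+CC_k/h)\nu}\big).$$

Choosing $h\ge2CC_k/\varepsilon$ contradicts the choice of $k$. ∎

The candidate set $\mathcal C$ of [EKBR25] has at most $V$ elements. Theorem 3 therefore also excludes the running time $|\mathcal C|^{1-\varepsilon}\ell^{O(1)}$.

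### 3.2 A Lower Bound for Strong Counterfactual Explanations

A strong CE must protect every inequality of $\mathcal D$ against every optimal solution. This causes hardness even when only $b$ is mutable. The construction below places many tests on parallel lattice planes and lifts them into convex position, an idea that we take from Nguyen and Pak [NP20].

**Theorem 4.** Let $n=3$, and let only $b$ be mutable. Then SCE-FEAS is NP-complete, even if every $b\in\mathcal H_b$ is a weak CE. Under SETH, it cannot be decided in time $|\mathcal H_b|^{1-\varepsilon}\ell^{O(1)}$ for any $\varepsilon\in(0,1)$.

*Proof.* Let a positive integer $\Gamma$ and integers $0\le r_i<m_i$ for $i=1,\dots,d$ be given. Call $b\in\{1,\dots,\Gamma\}$ *admissible* if $m_i\nmid b+r_i$ for all $i$. Define the affine functions

$$\phi_i(x)=x_1+r_i+m_i\big(\Gamma(d^2+i^2-2ix_2)-x_3\big)$$

and the sets

$$\mathcal X=\{x\in\mathbb Z_+^3:\ 1\le x_1\le\Gamma,\ 1\le x_2\le d,\ \phi_i(x)\ge0\ \forall i\},\qquad\mathcal D=\{x\in\mathbb Z^3_+:\phi_i(x)\ge1\ \forall i\}.$$

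Let $\hat c=\hat a=(1,0,0)$ and $\mathcal H_b=\{1,\dots,\Gamma\}$.

Fix $x_1$ and $x_2=j$ in their ranges. The inequality $\phi_i(x)\ge0$ reads

$$x_3\le\theta_i:=\frac{x_1+r_i}{m_i}+\Gamma(d^2-j^2)+\Gamma(i-j)^2 .$$

Since $0<(x_1+r_i)/m_i\le\Gamma$ for all $i$, we have $\theta_i>\theta_j>0$ for $i\ne j$. Thus $(x_1,j,0)\in\mathcal X\cap\mathcal D$. Moreover, $\mathcal X\setminus\mathcal D$ contains a point with these first two coordinates exactly when $\theta_j$ is an integer, that is, when $m_j\mid x_1+r_j$.

The optimal solutions for $b$ are all points of $\mathcal X$ with $x_1=b$. Hence every $b$ is a weak CE, and $b$ is a strong CE if and only if it is admissible.

For $\Gamma=m_1\cdots m_d$, the existence of an admissible $b$ is the NP-complete problem SIMULTANEOUS INCONGRUENCES [SM73; GJ79, Problem AN2]. With Proposition 1, this proves the first claim.

For the second claim, use the encoding of Section 3.1, with $\Gamma=p_1\cdots p_h=O(2^\nu)$. For each clause, take as modulus the product of the at most $k$ primes of its groups, and forbid every residue that violates the clause. The admissible numbers are then exactly those that encode satisfying assignments. The construction time and $\ell$ are $p^{O(k)}$, with an exponent independent of $h$. The argument concludes as in Step 3 of Theorem 3. ∎

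By Proposition 1, testing every $b$ takes time $|\mathcal H_b|\,\ell^{O(1)}$. The exponent in Theorem 4 is therefore tight.

## 4 Algorithms

We now prove the matching upper bounds. Throughout, $n$ is fixed. The $\ell_1$-distance can be modeled with at most $2n+1$ auxiliary variables, so (F1) minimizes it over any set of integer parameters described by linear inequalities.

**The objective is mutable.**

**Theorem 5.** For fixed $n$ and immutable $a$ and $b$, one can compute an optimal weak or strong CE, or show that none exists, in polynomial time.

*Proof.* If the feasible set is empty, there is no CE. Otherwise, list the vertices of its convex hull by (F2). From these, list the polynomially many nonempty faces, including the hull itself.

Fix a face $F$ and a vertex $x$ of $F$. An integer vector $c$ has optimal face $F$ exactly when $c^\top(y-x)=0$ for all vertices $y$ of $F$ and $c^\top(y-x)\ge1$ for all other vertices $y$. Such a vector is a weak CE if and only if $F$ contains a point of $\mathcal D$, which (F1) decides. It is a strong CE if and only if all vertices of $F$ lie in $\mathcal D$. For each qualifying face, minimize the distance over $\mathcal H_c$ by (F1). ∎

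**The right-hand side is mutable.** The weak case is a bilevel program of the kind solved in [KQR10].

**Theorem 6.** Let $n$ be fixed, and let only $b$ be mutable. One can compute an optimal weak CE, or show that none exists, in polynomial time. The same holds for strong CEs if $n=2$ or if $\mathcal D$ has a fixed number of inequalities.

*Proof.* It suffices to decide existence, since binary search on $|b-\hat b|$ and Proposition 1 then give an optimal CE.

A weak CE exists if and only if there are $b\in\mathcal H_b$ and a feasible $x\in\mathcal D$ such that no feasible $y$ has $\hat c^\top y\le\hat c^\top x-1$. This is an instance of (F3) with $z=(b,x)$.

For a strong CE, we instead exclude every feasible $y$ with $\hat c^\top y\le\hat c^\top x$ that violates an inequality of $\mathcal D$. If the number of these inequalities is fixed, the excluded set is described by a union of a fixed number of polytopes, and (F3) applies.

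Now let $n=2$, and let $\mathcal D$ be arbitrary. If $\hat c=0$, then $b$ is a strong CE exactly when

$$\max_{y\in\mathcal X\setminus\mathcal D}\hat a^\top y<b\le\max_{x\in\mathcal X}\hat a^\top x,$$

where $\max\emptyset=-\infty$. Both maxima are computable by (F1), the first with one call per inequality of $\mathcal D$.

If $\hat c\ne0$, the optimal solutions lie on a line with direction $u=(-\hat c_2,\hat c_1)$. They all lie in $\mathcal D$ exactly when the two extreme ones do. We therefore ask for $b$ and feasible points $x',x''\in\mathcal D$ with $\hat c^\top x'=\hat c^\top x''$ such that no feasible $y$ with $\hat c^\top y\le\hat c^\top x'$ satisfies

$$\hat c^\top y\le\hat c^\top x'-1,\qquad u^\top y\le u^\top x'-1,\qquad\text{or}\qquad u^\top y\ge u^\top x''+1 .$$

This is (F3) with a union of three polytopes. ∎

**The constraint is mutable.** In fixed dimension, each master problem of [EKBR25] can be solved in polynomial time. Only the loop over objective values remains, and Theorem 3 limits how far that loop can be shortened.

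**Theorem 7.** For fixed $n$ and an immutable objective, one can compute an optimal weak or strong CE, or show that none exists, in time $V\ell^{O(1)}$.

*Proof.* For each of the $V$ values $v$, put $\mathcal A_v=\{x\in\mathcal X\cap\mathcal D:\hat c^\top x=v\}$ and

$$\mathcal B_v=\begin{cases}\{y\in\mathcal X:\hat c^\top y\le v-1\}&\text{in the weak case,}\\ \{y\in\mathcal X\setminus\mathcal D:\hat c^\top y\le v\}&\text{in the strong case.}\end{cases}$$

As in [EKBR25], a pair $(a,b)$ is a CE exactly when, for some $v$, a point of $\mathcal A_v$ is feasible and no point of $\mathcal B_v$ is.

The set $\mathcal B_v$ is a union of polynomially many sets, each consisting of the integer points of a polytope. List the vertices of their convex hulls, and those of $\operatorname{conv}\mathcal A_v$, by (F2). By linearity, both conditions need only be tested on these vertices. For each vertex $x$ of $\operatorname{conv}\mathcal A_v$, use (F1) to minimize the distance over $\mathcal H_a\times\mathcal H_b$, subject to $a^\top x\ge b$ and $a^\top y\le b-1$ for all listed $y\in\mathcal B_v$. Return the best solution found. ∎

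**Several groups of parameters are mutable.** It remains to treat the dimensions below those of Theorems 1 and 2.

**Theorem 8.** WCE-FEAS and SCE-FEAS are decidable in polynomial time if $n=1$, and also if $n=2$ and $a$ is immutable.

*Proof.* Let $n=1$. Split $\mathcal X$ into three intervals: the points to the left of $\mathcal D$, in $\mathcal D$, and to the right of $\mathcal D$. Whether $(c,a,b)$ is a CE depends only on the sign of $c$ and on which intervals contain a feasible point. A nonempty interval contains one exactly when one of its endpoints is feasible. We enumerate the constantly many combinations of a sign and a set of feasible endpoints. Each combination is a linear system in $(c,a,b)$, which (F1) solves.

Let $n=2$ and $a=\hat a$. If $\hat a=0$, we may take the smallest $b\in\mathcal H_b$ and apply Theorem 5. Assume $\hat a\ne0$, and let $\bar b=\max\mathcal H_b$. Theorem 5 decides whether a CE with $b=\bar b$ exists, so suppose that none does.

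Take any CE $(c,b)$ and an optimal solution $x\in\mathcal D$. Raising $b$ to $\min\{\bar b,\hat a^\top x\}$ keeps $x$ optimal and creates no new optimal solution, so it preserves the CE. We may therefore assume $b=\hat a^\top x$. Now $x$ minimizes both $c^\top y$ and $\hat a^\top y$ over the feasible set. Replacing $c$ by a positive multiple of $c+\mu\hat a$ with $\mu\ge0$ thus keeps $x$ optimal and again creates no new optimal solution.

Let $u=(-\hat a_2,\hat a_1)$. For $\sigma\in\{-1,1\}$, let $c^\sigma$ maximize the ratio $\hat a^\top c/(\sigma u^\top c)$ over $\{c\in\mathcal H_c:\sigma u^\top c\ge1\}$, provided that this set is nonempty. The maximum is attained at a vertex of the integer hull, so (F2) finds it. Expanding in the orthogonal basis $\hat a,\sigma u$ shows that, for every $c$ in this set, $c^\sigma$ is a positive multiple of $c+\mu\hat a$ for some $\mu\ge0$. Hence $c^\sigma$ can replace $c$.

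The remaining vectors in $\mathcal H_c$ are multiples of $\hat a$, and only the sign of the multiplier matters. By (F1), we find one representative for each sign that occurs. This leaves at most five candidate objectives, and we apply Theorem 6 to each. ∎

**Corollary 1.** In the setting of Section 2, Table 1 gives the complexity of WCE-FEAS and SCE-FEAS for every fixed $n$.

*Proof.* The polynomial entries follow from Theorems 5, 6 and 8, and membership in NP follows from Proposition 1. Theorems 1, 2 and 4 give hardness in the smallest listed dimensions. Hardness is preserved by adding variables fixed to zero and by allowing further parameters to be mutable. ∎

## 5 Conclusion

Fixing the number of variables makes an integer program easy to solve, but finding a CE remains NP-hard with two items and one mutable weight. For one mutable constraint and integer intervals, we determined the exact dimension at which hardness begins in every case. In fixed dimension, the enumeration of right-hand sides in [EKBR25] can be replaced by a polynomial algorithm for weak CEs. Under SETH, its exponent cannot be lowered for strong CEs with $n\ge3$. Nor can the exponent of the enumeration of objective values be lowered uniformly over all fixed dimensions.

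Three questions remain open. The dimension in Theorem 3 depends on $\varepsilon$, and we do not know whether one dimension suffices for all $\varepsilon$. For $n=2$ with mutable $c$ and $b$, Theorem 8 decides existence but does not minimize the cost. For real weights, the appendix proves hardness with three variables, which leaves the case of two variables.

## Appendix A: A Real Mutable Weight

The proof of Theorem 1 uses the integrality of the mutable weight. With one more variable, this assumption can be dropped.

**Theorem 9.** Let $n=3$, let only $a_1$ be mutable, and let it range over a real interval with integer endpoints. Deciding whether a weak or a strong CE exists is NP-hard, even if $\mathcal D$ only fixes the value of one variable.

*Proof.* Take an instance of QC and replace $\alpha$ by $\alpha+\beta\gamma^2$. The instance is solvable exactly when $s^2+\beta j=\alpha$ for some integers $1\le s\le\gamma$ and $j\ge0$. Put

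$$M=\alpha\gamma+1,\qquad C=\beta^2M^3-M\alpha+1,\qquad J=\{M,\dots,M(\gamma+1)-1\}.$$

Then $\beta M+\gamma+1\le\beta M^2\le C$.

For an integer $v=Ms+j$ with $0\le j<M$, define $\tau(v)=\beta M^2-v$ and $\kappa(v)=\beta M+s$. Expanding the product gives

$$\psi(v):=C-1-\tau(v)\kappa(v)=M(s^2+\beta j-\alpha)+js .$$

Let $v\in J$, so that $1\le s\le\gamma$. If $s^2+\beta j>\alpha$, then $\psi(v)\ge M$. Otherwise $j\le\alpha$, and so $0\le js\le\alpha\gamma<M$. It follows that $0\le\psi(v)<M$ if and only if $s^2+\beta j=\alpha$. Every solution $(s,j)$ has $j\le\alpha<M$. Hence QC is solvable exactly when $0\le\psi(v)<M$ for some $v\in J$.

Let $\mathcal X$ consist of the integer points with $M-1\le x_2\le M(\gamma+1)-1$ that satisfy one of the two systems

$$x_3=0,\quad C\le x_1\le C+\beta M+\frac{x_2+1}{M},$$

$$x_3=1,\quad 0\le x_1\le C-\beta M-\frac{x_2+2-M}{M}.$$

These are the integer points of a stack of two polygons. For integer points, the upper bounds on $x_1$ round to $C+\kappa(x_2+1)$ and $C-\kappa(x_2+1)$. Let $\mathcal D=\{x:x_1=C\}$, so that the favored points are $(C,x_2,0)$. Consider

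$$\min\big\{x_1+3Cx_2+2Cx_3:\ tx_1+Cx_2+(2C-M-1)x_3\ge C\beta M^2,\ x\in\mathcal X\big\}$$

with real $t\in[\tau(\max J),\tau(M)]\subseteq[1,C]$.

Write $t=\tau(v)+\eta$ with $v\in J$ and $0\le\eta<1$. The cheapest feasible favored point is $(C,v,0)$. On $\mathcal X$ we have $C\le x_1+2Cx_3\le3C$, with equality on the left only at favored points. Thus all points with $x_2\le v-1$ are cheaper than $(C,v,0)$, and all other points are more expensive. Consequently, $t$ is a weak CE if and only if it is a strong CE, if and only if no point with $x_2\le v-1$ is feasible.

Increasing $x_2$ by one adds $C\ge t$ to the weight and lowers the rounded upper bound on $x_1$ by at most one. Among the points with $x_2\le v-1$, the largest weights in the two planes are therefore attained at $(C+\kappa(v),v-1,0)$ and $(C-\kappa(v),v-1,1)$. Subtracting the right-hand side from these weights gives

$$\eta\,(C+\kappa(v))-\psi(v)-1\qquad\text{and}\qquad\eta\,(C-\kappa(v))+\psi(v)-M .$$

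If both are negative, then $0\le\psi(v)<M$, because $C\ge\kappa(v)$ and $\psi(v)$ is an integer. Conversely, if $0\le\psi(v)<M$, then both are negative for $t=\tau(v)$. Hence a CE exists if and only if QC is solvable. ∎
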